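\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\REGULAR}{\mbox{\normalfont\scshape Regular}}
\newcommand{\GCC}{\mbox{\normalfont\scshape GCC}}

\begin{document}

\title{Optimal Lookahead for Open Edit-based Soft Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An open global constraint can acquire further variables while a constraint program runs.
When violation of the constraint is measured by a weighted edit distance,
the strongest sound filtering is given by the tightest contractible approximation of the measure.
Maher showed, by an example, that this approximation need not be a proper edit-based measure.
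We determine how closely it can be approached by a measure that looks $k$ variables ahead.
For arbitrary substitution, insertion and deletion weights $\alpha,\beta,\gamma$,
a positive finite transposition weight $\delta$,
and variables that share a type with at least two values,
we find the best factor that can be guaranteed for all constraints.
It is attained by rescaling the original measure,
and the guarantee cannot be improved by using any right-invariant distance to any language.
Without lookahead the factor is $\max\{1,\min\{\alpha,\beta,\gamma\}/\delta\}$.
It equals 1 exactly when $\beta\leq\delta$ or $\min\{\alpha,\gamma\}\leq(k+1)\delta$.
Hence, if $\alpha$ or $\gamma$ is finite, a domain consistent closed propagator
yields an open D-consistent propagator, using a number of calls that depends only on the weights.
\end{abstract}

\section{Introduction}

A constraint logic program may build its problem and solve it at the same time.
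Open global constraints support this style of programming:
they are posted early, and their sequence of variables is extended as new variables arise \citep{Bartak}.
A propagator for such a constraint must not discard a value that a later extension could make useful.
\citet{Maher} showed that closed filtering is always sound in this setting
precisely when the constraint is \emph{contractible},
and that other constraints are best filtered through their tightest contractible approximation.

For many hard constraints this approximation resembles the original constraint,
so existing propagators can be reused.
Soft constraints are more troublesome.
Consider a constraint $m(\vec X)\leq Z$, where $m$ is the edit distance to the prefixes of a language,
with weights $\alpha,\beta,\gamma,\delta$ for substitution, insertion, deletion and transposition.
Maher proved that $m$ is contractible when $\min\{\alpha,\beta,\gamma\}\leq\delta$.
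The final theorem of that paper concerns the remaining case.
It exhibits a measure, with weights $4,4,4,1$ over four letters,
whose tightest contractible approximation $m^*$ is not a proper edit-based measure for any language.
This was taken as evidence that closed propagators are an unsuitable basis for implementing $m^*$.
The theorem does not say which weights are affected,
how much an edit-based approximation must lose,
or whether improper measures or richer edit operations would help.

In this paper we answer these questions, and show how $m^*$ can be implemented.
We allow a measure to \emph{look ahead},
by minimizing over all extensions of the current word by at most $k$ letters.
Suppose that $0<\delta<\infty$ and that all variables have the same type, with at least two values.
Our main result (Theorem~\ref{thm:main}) is that the best factor
within which $m^*$ can be approximated, for all languages, with lookahead $k$ is
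\begin{equation}\label{eq:rho}
\rho_k=\max\left\{1,\ \sup_{t>k}\frac{\min\{\alpha,\ \gamma,\ k\delta+(t-k)\beta\}}{t\delta}\right\},
\end{equation}
where $t$ ranges over the integers.
When finite, this factor is achieved by rescaling $m$ itself.
The lower bound uses only regular languages on two letters.
It holds against all right-invariant distances,
which include edit distances with arbitrary rewriting rules
and with weights that depend on letters and positions.

The case $k=0$ turns Maher's inexpressibility theorem into a sharp bound.
Whenever $0<\delta<\min\{\alpha,\beta,\gamma\}$,
every such measure, proper or not, loses a factor of at least $\min\{\alpha,\beta,\gamma\}/\delta$
on the language $(ab)^*$.
At the other end of the range, if $\alpha$ or $\gamma$ is finite,
a lookahead of $\lceil\min\{\alpha,\gamma\}/\delta\rceil-1$ gives $m^*$ exactly for these weights,
whatever the language and however long the word, and no smaller lookahead does so.
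Thus closed propagators can be reused after all.

Section~\ref{sect:background} fixes the setting,
and Section~\ref{sect:traces} gives a combinatorial description of $m^*$.
We prove the upper bound in Section~\ref{sect:upper}
and the matching lower bound in Section~\ref{sect:lower}.
Section~\ref{sect:prop} derives open propagators.
Related work is discussed in Section~\ref{sect:disc}.

\section{Background}\label{sect:background}

We follow the model and terminology of \citet{Maher},
whose results we cite by their numbers in the arXiv version.
Variables are added at the right-hand end of a sequence $\vec X$.
Every variable, present or future, has the same static type $\Sigma$,
and all words and languages are over $\Sigma$.
The current domain of a variable $X$ is $D(X)$.
A hard constraint is identified with the language $L$ of its solutions,
which we assume is non-empty.
We write $P(L)$ for the set of prefixes of words of $L$.

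A word can be edited by substituting, inserting or deleting a letter,
or by transposing two adjacent letters.
These operations have weights $\alpha,\beta,\gamma$ and $\delta$, respectively.
Unless we say otherwise,
\[
\alpha,\beta,\gamma\in[0,\infty] \quad\mbox{and}\quad 0<\delta<\infty .
\]
An infinite weight forbids an operation, and $0\cdot\infty=0$.
The edit distance $d(x,y)$ is the least total weight of a sequence of operations that turns $x$ into $y$.
An \emph{edit-based measure} gives the edit distance from a word to some language, for some weights.
The soft form of $L$, in the style of \citet{PRB}, is the constraint $m(\vec X)\leq Z$, where
\[
m(w)=\min_{v\in P(L)} d(w,v).
\]
Only finitely many edit costs lie below any finite bound,
so every non-empty set of edit costs has a least element.
A measure is \emph{proper} for $L$ if it vanishes exactly on $P(L)$.

A function $g$ on words is \emph{contractible} if $g(w)\leq g(wu)$ for all $w$ and $u$.
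The greatest contractible function below $m$ is its \emph{tightest contractible approximation},
and is given by
\[
m^*(w)=\min_{u} m(wu)
\]
\citep[Proposition 24]{Maher}.
Thus $m$ is contractible iff $m=m^*$.
If all weights are positive then $m^*$ is proper,
because $m(wu)=0$ implies $wu\in P(L)$ and hence $w\in P(L)$.

While the constraint is open we may filter with $g(\vec X)\leq Z$ whenever $g\leq m^*$,
since that constraint is implied by every extension of $m(\vec X)\leq Z$.
In particular this applies to every contractible $g\leq m$.
We measure the quality of $g$ as follows.

\begin{definition}
Let $1\leq\rho<\infty$.
A function $g:\Sigma^*\to[0,\infty]$ \emph{approximates $m^*$ within factor $\rho$}
if $g(w)\leq m^*(w)\leq\rho\, g(w)$ for every word $w$.
\end{definition}

\begin{definition}
For a function $f$ on words and an integer $k\geq0$,
the function $f$ \emph{with lookahead $k$} is
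$f^{[k]}(w)=\inf_{|u|\leq k} f(wu)$.
\end{definition}

Clearly $m=m^{[0]}\geq m^{[1]}\geq\cdots\geq m^*$.

\section{Open Traces}\label{sect:traces}

It is easier to reason about the outcome of an edit than about a sequence of operations.
For this we use the traces of \citet{LW}.
A \emph{trace} from $x$ to $y$ is a set $T$ of pairs $(i,j)$,
where $i$ is a position of $x$ and $j$ is a position of $y$,
such that no position of either word is used twice.
The positions that are used are \emph{matched}.
Two pairs $(i,j)$ and $(i',j')$ \emph{cross} if $(i-i')(j-j')<0$.
The \emph{cost} of $T$ is the sum of the following charges:
$\alpha$ for each pair that joins different letters,
$\beta$ for each unmatched position of $y$,
$\gamma$ for each unmatched position of $x$,
and $\delta$ for each crossing.
We recall the proof of their basic lemma, to make clear that it needs no relation between the weights.

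\begin{lemma}[Lowrance and Wagner]\label{lemma:trace}
$d(x,y)$ is the least cost of a trace from $x$ to $y$.
\end{lemma}
\begin{proof}
Given a trace, delete the unmatched letters of $x$ and perform the substitutions.
Then sort the remaining letters with one transposition per crossing,
and insert the unmatched letters of $y$.
This edit has the cost of the trace.

Conversely, given an edit, pair each letter of $x$ that is not deleted with its final position.
The relative order of two letters changes only when those two letters are transposed.
Hence each charge of this trace is paid for by a separate operation of the edit.
\end{proof}

In an open constraint a missing letter can be supplied in another way:
it can arrive later and be transposed into place.
We now record this possibility in the trace.

\begin{definition}
An \emph{open trace} of $w$ is a triple $\tau=(v,T,G)$, where $v\in P(L)$,
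$T$ is a trace from $w$ to $v$,
and $G$ is a set of unmatched positions of $v$, called the \emph{deferred} positions.
Let $r(j)$ be the number of matched positions of $v$ to the right of $j$.
We write $R(\tau)$ for the cost of $T$ with the charges for the positions in $G$ omitted,
and $S(\tau)$ for $\sum_{j\in G}r(j)$.
\end{definition}

\begin{proposition}\label{prop:open}
$m^{[k]}(w)$ is the least value of $R(\tau)+\delta S(\tau)$
over open traces $\tau$ of $w$ with at most $k$ deferred positions,
and $m^*(w)$ is the least value over all open traces of $w$.
\end{proposition}
\begin{proof}
Let $\tau=(v,T,G)$, where $G$ consists of $j_1<\cdots<j_t$,
and let $u$ list the letters of $v$ at these positions.
Add the pairs $(|w|+l,j_l)$, for $1\leq l\leq t$, to $T$.
The new pairs join equal letters and do not cross each other,
and the $l$th of them crosses exactly $r(j_l)$ pairs of $T$.
By Lemma~\ref{lemma:trace}, $m(wu)\leq R(\tau)+\delta S(\tau)$, and $|u|=|G|$.

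Conversely, take a trace $T'$ of cost $m(wu)$ from $wu$ to some $v\in P(L)$.
Let $T$ consist of the pairs of $T'$ that start in $w$,
and let $G$ consist of the positions of $v$ used by the other pairs.
Then $\tau=(v,T,G)$ has $|G|\leq|u|$.
Every charge in $R(\tau)$ is a charge of $T'$,
and $T'$ has a further $S(\tau)$ crossings between $T$ and $T'\setminus T$.
Hence $R(\tau)+\delta S(\tau)\leq m(wu)$.
\end{proof}

\section{Approximating by Lookahead}\label{sect:upper}

To bound the lookahead we must reduce the number of deferred positions.
Suppose that $t>k$ deferred letters all have to pass the last matched letter, at a cost of $t\delta$.
We could instead delete that letter, or use it to fill the first deferred position,
or insert all but $k$ of the deferred letters.
These alternatives are the three terms of the minimum in~\eqref{eq:rho}.
The next proof shows that they can be applied repeatedly without the losses compounding.

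\begin{theorem}\label{thm:upper}
Suppose $\rho_k<\infty$.
Then, for every non-empty language $L$ and every word $w$,
\[
m^*(w)\leq m^{[k]}(w)\leq\rho_k\, m^*(w).
\]
\end{theorem}
\begin{proof}
Only the second inequality needs proof.
Write $\rho$ for $\rho_k$.
We show that every open trace $\tau=(v,T,G)$ of $w$ satisfies
\begin{equation}\label{eq:potential}
m^{[k]}(w)\leq R(\tau)+\rho\delta S(\tau).
\end{equation}
Since $\rho\geq1$, the theorem then follows from Proposition~\ref{prop:open}.

The proof is by induction on $|v|$.
Put $R=R(\tau)$, $S=S(\tau)$ and $t=|G|$.
If $t\leq k$ then \eqref{eq:potential} follows from Proposition~\ref{prop:open};
this includes the case where $v$ is empty.
So let $t>k$, and let $p$ be the last position of $v$.
Removing $p$ leaves a word of $P(L)$.

If $p$ is unmatched, remove it from $v$, and from $G$ if it is deferred.
This does not increase $R$ and, since $r(p)=0$, it does not change $S$.
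The induction hypothesis gives \eqref{eq:potential}.

Otherwise $(i,p)\in T$ for some $i$.
Then $r(j)\geq1$ for every $j\in G$, and so $S\geq t$.
By \eqref{eq:rho}, at least one of the following three cases applies.

\emph{Case 1: $\gamma\leq\rho t\delta$.}
Remove $(i,p)$ from $T$ and $p$ from $v$, to obtain $\tau'$.
Position $i$ of $w$ becomes unmatched, and $r(j)$ falls by 1 for every $j\in G$.
Hence
\[
R(\tau')+\rho\delta S(\tau')\leq R+\gamma+\rho\delta(S-t)\leq R+\rho\delta S,
\]
and the induction hypothesis applies to $\tau'$.

\emph{Case 2: $\alpha\leq\rho t\delta$.}
Let $j_1$ be the leftmost position in $G$, and let $e=r(j_1)-1$.
Replace $(i,p)$ by $(i,j_1)$, remove $j_1$ from $G$, and remove $p$ from $v$, to obtain $\tau'$.
The new pair may join different letters.
A pair that ends to the left of $j_1$ crosses $(i,j_1)$ iff it crossed $(i,p)$.
Exactly $e$ pairs end strictly between $j_1$ and $p$, so there are at most $e$ additional crossings.
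The positions charged $\beta$ or $\gamma$ are unchanged.
Thus $R(\tau')\leq R+\alpha+e\delta$.

The sum $S$ loses the term $r(j_1)=e+1$.
The other $t-1$ deferred positions lie between $j_1$ and $p$, so each of their terms falls by 1.
Thus $S(\tau')=S-t-e$, and
\[
R(\tau')+\rho\delta S(\tau')
\leq R+\rho\delta S+(\alpha-\rho t\delta)+(1-\rho)e\delta
\leq R+\rho\delta S.
\]
Again the induction hypothesis applies to $\tau'$.

\emph{Case 3: $k\delta+(t-k)\beta\leq\rho t\delta$.}
Let $\tau'=(v,T,G')$, where $G'$ is any subset of $G$ of size $k$.
Then $R(\tau')=R+(t-k)\beta$ and
\[
S(\tau')=k+\sum_{j\in G'}(r(j)-1)\leq k+S-t.
\]
By Proposition~\ref{prop:open},
\[
m^{[k]}(w)\leq R+(t-k)\beta+k\delta+\delta(S-t)
\leq R+\rho t\delta+\rho\delta(S-t)=R+\rho\delta S. \qedhere
\]
\end{proof}

If $\min\{\alpha,\beta,\gamma\}\leq\delta$ then $\rho_0=1$, and the theorem says that $m=m^*$.
This is Maher's sufficient condition for contractibility \citep[Theorem 21]{Maher}.

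\section{Limits of Approximation}\label{sect:lower}

One might hope to do better than Theorem~\ref{thm:upper}
by changing the weights, the language, or the edit operations.
To rule out all these changes together, we keep only three properties of edit distance.

\begin{definition}
A \emph{right-invariant distance} is a function $\Delta:\Sigma^*\times\Sigma^*\to[0,\infty]$
such that, for all words $x,y,z$,
\[
\Delta(x,x)=0,\qquad
\Delta(x,z)\leq\Delta(x,y)+\Delta(y,z),\qquad
\Delta(xz,yz)\leq\Delta(x,y).
\]
A \emph{right-invariant measure} is a function $f(w)=\inf_{v\in M}\Delta(w,v)$,
where $\Delta$ is a right-invariant distance and $M\subseteq\Sigma^*$ is any language.
\end{definition}

Every edit-based measure is right-invariant, including those with zero or infinite weights.
More generally, take any set of operations that replace one subword by another.
The cost of an operation may depend on the two subwords and on everything to their left.
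The infimum of the costs of transforming $x$ into $y$ is then a right-invariant distance.
This covers letter-dependent weights, block moves and reversals,
and weights attached to individual variables as in \citet{MBL}.

If $f$ is defined from $\Delta$ then $f(xqu)\leq\Delta(x,y)+f(yqu)$ for all words $x,y,q,u$.
Taking the infimum over $|u|\leq k$ gives
\begin{equation}\label{eq:persist}
f^{[k]}(xq)\leq\Delta(x,y)+f^{[k]}(yq).
\end{equation}
Thus a repair that is cheap now remains cheap when the word grows.
The measure $m^*$ behaves differently, because a deferred letter has further to travel in a longer word.
The next lemma quantifies this.
In the rest of this section $a$ and $b$ are distinct letters of $\Sigma$, and for $t>k$ we put
\[
c_k(t)=\min\{\alpha,\ \gamma,\ k\delta+(t-k)\beta\}.
\]

\begin{lemma}\label{lemma:far}
Suppose $\delta\leq\beta$, $t>k$ and $L=(a^tb)^*$.
Let $u$ be a word with $|u|\leq k$,
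and let $q=a^sb(a^tb)^{N-1}$, where $0\leq s\leq t$ and $N\geq1$.
Then $m^*(buq)\geq\min\{c_k(t),N\delta/2\}$.
\end{lemma}
\begin{proof}
Consider any word $x=buqz$ and any trace from $x$ to a word $y\in P(L)$.
We must show that its cost is at least the stated bound.
This is clear if the trace incurs a charge $\alpha$ or $\gamma$.
So assume that every position of $x$ is matched, and is matched to an equal letter.
Let $j$ be the number of unmatched positions of $y$.
Note that the $l$th $b$ of $y$ is preceded by exactly $lt$ occurrences of $a$.

Suppose $j\geq t-k$.
The first letter of $x$ is matched to a $b$ of $y$, which has at least $t$ positions before it.
Each of these is unmatched, or belongs to a pair that crosses the pair of that first letter.
Since $\beta\geq\delta$, the cost is at least
\begin{align*}
j\beta+\max\{t-j,0\}\delta
&\geq (t-k)\beta+\bigl(j-t+k+\max\{t-j,0\}\bigr)\delta\\
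&\geq (t-k)\beta+k\delta .
\end{align*}

Now suppose $j<t-k$.
For $1\leq i\leq N$, consider the $i$th $b$ of $q$.
In $x$ it is preceded by at least $i$ occurrences of $b$ and at most $k+it$ occurrences of $a$.
Assume its pair crosses no other pair.
Then the positions before it correspond exactly to the matched positions before its partner in $y$.
The partner is therefore preceded by at least $i$ occurrences of $b$,
and hence by at least $(i+1)t$ occurrences of $a$.
But it is preceded by at most $k+it+j<(i+1)t$ occurrences of $a$, which is a contradiction.
So each of these $N$ pairs takes part in a crossing, and the cost is at least $N\delta/2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\delta<\min\{\alpha,\beta,\gamma\}$, $t>k$ and $L=(a^tb)^*$.
If $f$ is a right-invariant measure and $f^{[k]}$ approximates $m^*$ within factor $\rho$,
then $\rho\geq c_k(t)/(t\delta)$.
\end{theorem}
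\begin{proof}
Let $f$ be defined by $\Delta$ and $M$, let $g=f^{[k]}$, and fix $\eta>0$.
Since $t$ transpositions turn $ba^t$ into $a^tb$, we have $g(b)\leq m^*(b)\leq t\delta$.
Hence there are a word $u$ with $|u|\leq k$ and a word $v\in M$ such that
\[
\Delta(bu,v)\leq t\delta+\eta .
\]
Now $g(v)\leq f(v)=0$, and so $m^*(v)\leq\rho\, g(v)=0$.
All weights of $m$ are positive, so $v\in P(L)$.
Consequently $va^sb\in L$ for some $s$ with $0\leq s\leq t$.

For any $N\geq1$ let $q=a^sb(a^tb)^{N-1}$.
Then $vq\in L$, so $g(vq)\leq m^*(vq)=0$.
By \eqref{eq:persist}, $g(buq)\leq t\delta+\eta$.
By Lemma~\ref{lemma:far},
\[
\min\{c_k(t),N\delta/2\}\leq m^*(buq)\leq\rho\, g(buq)\leq\rho(t\delta+\eta).
\]
As $N$ and $\eta$ are arbitrary, $c_k(t)\leq\rho t\delta$.
\end{proof}

The two bounds meet, and give our main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ contain distinct letters $a$ and $b$,
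let $\alpha,\beta,\gamma\in[0,\infty]$ and $0<\delta<\infty$,
and let $k\geq0$ and $1\leq\rho<\infty$.
The following are equivalent.
\begin{enumerate}
\item $\rho\geq\rho_k$.
\item For every non-empty language $L$, $m^{[k]}\leq\rho\, m^*$.
\item For every non-empty language $L$, there is an edit-based measure $f$
such that $f^{[k]}$ approximates $m^*$ within factor $\rho$.
\item For every language $L=(a^tb)^*$ with $t\geq1$, there is a right-invariant measure $f$
such that $f^{[k]}$ approximates $m^*$ within factor $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 implies statement 2 by Theorem~\ref{thm:upper}.
Given statement 2, let $f$ be the edit distance to $P(L)$ with all four weights divided by $\rho$.
Then $f^{[k]}=m^{[k]}/\rho\leq m^*\leq m^{[k]}=\rho f^{[k]}$, which proves statement 3.
Statement 4 follows from statement 3 because edit-based measures are right-invariant.

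Finally, suppose $\rho<\rho_k$.
Then $c_k(t)>\rho t\delta\geq t\delta$ for some $t>k$.
This forces each of $\alpha$, $\beta$ and $\gamma$ to exceed $\delta$.
By Theorem~\ref{thm:lower}, statement 4 fails for this $t$.
\end{proof}

Without lookahead we obtain the following strengthening of Maher's inexpressibility theorem
\citep[Theorem 28]{Maher}.

\begin{corollary}\label{cor:zero}
Suppose $0<\delta<\mu$, where $\mu=\min\{\alpha,\beta,\gamma\}$.
For $L=(ab)^*$, no right-invariant measure approximates $m^*$ within a factor less than $\mu/\delta$.
In particular, $m^*$ is not an edit-based measure, proper or improper, for any language.
If $\mu$ is finite then, for every non-empty $L$,
some contractible edit-based measure approximates $m^*$ within factor $\mu/\delta$.
\end{corollary}
\begin{proof}
The first part is Theorem~\ref{thm:lower} with $k=0$ and $t=1$.
For the last part, obtain $f$ from $m$ by lowering one weight equal to $\mu$ to $\delta$.
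Then $f\leq m$, and $f$ is contractible by Theorem~\ref{thm:upper} applied to the new weights.
Hence $f\leq m^*$.
No weight has been divided by more than $\mu/\delta$, so $m^*\leq m\leq(\mu/\delta)f$.
\end{proof}

The measure $f$ in this proof is one of the generic approximations of \citet[Proposition 26]{Maher}.
The corollary shows that its worst-case factor is the best possible.
We can also say exactly when the loss disappears.

\begin{corollary}\label{cor:horizon}
Under the assumptions of Theorem~\ref{thm:main},
$m^*=m^{[k]}$ for every non-empty $L$ iff
\[
\beta\leq\delta \quad\mbox{or}\quad \min\{\alpha,\gamma\}\leq(k+1)\delta .
\]
If this condition fails then, for $L=(a^{k+1}b)^*$,
there is no right-invariant measure $f$ with $m^*=f^{[k]}$.
\end{corollary}
\begin{proof}
If the condition holds then $c_k(t)\leq t\delta$ for all $t>k$,
so $\rho_k=1$ and Theorem~\ref{thm:upper} applies.
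If it fails then $\delta<\min\{\alpha,\beta,\gamma\}$ and $c_k(k+1)>(k+1)\delta$,
so Theorem~\ref{thm:lower} excludes the factor 1.
\end{proof}

\begin{example}
Maher's inexpressible measure has $\alpha=\beta=\gamma=4$ and $\delta=1$.
For these weights $\rho_0=4$, $\rho_1=2$, $\rho_2=4/3$ and $\rho_3=1$.
Thus three extra letters determine $m^*$ for every language.
On the other hand, if $\alpha=\gamma=\infty$ and $\beta>\delta$
then $\rho_k=\beta/\delta$ for all $k$, and no fixed lookahead improves the guarantee.
\end{example}

Maher also suggests taking the maximum of several approximations.
For proper measures without lookahead, no combination of this kind improves the worst case.
The precedence constraint of \citet{LL} shows this.

\begin{proposition}\label{prop:combine}
Suppose $\delta<\mu=\min\{\alpha,\beta,\gamma\}$ and $\Sigma$ contains distinct letters $a,b,c$.
Let $L$ consist of the words in which every $b$ has an $a$ somewhere before it.
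Let $g(w)=F((f_i(w))_{i\in I})$, where each $f_i$ is a right-invariant measure that is proper for $L$,
and $F$ is non-decreasing for the pointwise order.
If $g$ approximates $m^*$ within factor $\rho$ then $\rho\geq\mu/\delta$.
\end{proposition}
\begin{proof}
Note that $P(L)=L$.
Let $f_i$ be defined by $\Delta_i$ and $M_i$.
If $v\in M_i$ then $f_i(v)=0$, so $v\in L$, and so $vc^N\in L$ for every $N$.
By \eqref{eq:persist} with $k=0$, $f_i(bc^N)\leq\Delta_i(b,v)$.
Hence $f_i(bc^N)\leq f_i(b)$ for all $i$, and
$g(bc^N)\leq g(b)\leq m(ba)\leq\delta$.

Consider a trace of cost less than $\mu$ from a word $bc^Nz$ to a word of $L$.
Its only charges are crossings.
The partner of the initial $b$ is preceded by an $a$, which must be matched to a position in $z$.
The pair of each of the $N$ letters $c$ crosses the pair of this $a$ or the pair of the initial $b$.
Therefore $\min\{\mu,N\delta\}\leq m^*(bc^N)\leq\rho\delta$ for all $N$.
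\end{proof}

\section{Propagating Open Soft Constraints}\label{sect:prop}

A \emph{support} for the open constraint $m(\vec X)\leq Z$
is an assignment $(w,z)$ to $\vec X$ and $Z$, within the current domains,
such that $m(wu)\leq z$ for some $u$; equivalently, $m^*(w)\leq z$.
The constraint is \emph{open D-consistent} if every value in every domain occurs in a support.
A domain consistent closed propagator is one that retains exactly the values
occurring in solutions of the closed constraint.

\citet[Theorem 11]{Maher} obtains open D-consistency from two such propagators,
one for the constraint and one for its tightest contractible approximation.
Lookahead lets us dispense with the second.
Suppose $\rho_k<\infty$.
For each $j=0,\ldots,k$, run a domain consistent closed propagator on a separate copy of
\[
m(\vec X\,Y_1\cdots Y_j)\leq\rho_k Z,
\]
where the $Y_i$ are fresh variables with domain $\Sigma$.
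Keep a value of $X_i$ or $Z$ iff at least one run keeps it; a run that fails keeps nothing.
This is constructive disjunction \citep{VSD} over the number of extra variables.
We call it \emph{$k$-lookahead filtering}.

\begin{theorem}\label{thm:filter}
If $\rho_k<\infty$ then $k$-lookahead filtering removes no value that occurs in a support.
Every value it keeps occurs in an assignment $(w,z)$, within the filtered domains,
with $m^*(w)\leq\rho_k z$.
In particular, if $\alpha$ or $\gamma$ is finite then open D-consistency is achieved by
$\max\{1,\lceil\min\{\alpha,\gamma\}/\delta\rceil\}$ calls
to a domain consistent closed propagator for the soft constraint itself.
\end{theorem}
\begin{proof}
The values kept are exactly those occurring in an assignment $(w,z)$ with $m^{[k]}(w)\leq\rho_k z$.
By Theorem~\ref{thm:upper}, every support is such an assignment,
and every such assignment has $m^*(w)\leq\rho_k z$.
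For the last claim, let $k+1$ be the stated number of calls.
Then $\min\{\alpha,\gamma\}\leq(k+1)\delta$, so $\rho_k=1$.
\end{proof}

To use this theorem we need a closed propagator that copes with cheap transpositions,
where one letter may be edited several times.
We give one for the soft $\REGULAR$ constraint.
It combines the layered graphs of \citet{Pesant} and \citet{HPR}
with an idea that goes back to \citet{Wagner}:
finite weights bound the number of letters that are in transit at any time.
We count arithmetic operations at unit cost and assume that $D(Z)$ is an interval.

\begin{corollary}\label{cor:regular}
Fix a finite alphabet, and weights with $\beta,\gamma<\infty$ and $0<\delta<\infty$.
Let $L$ be given by a nondeterministic finite automaton $\mathcal A$ of size $e\geq2$,
without empty transitions.
Then open D-consistency of $m([X_1,\ldots,X_n])\leq Z$, for $n\geq1$,
can be enforced in time $O(ne\log e)$.
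\end{corollary}
\begin{proof}
By Theorem~\ref{thm:filter} it is enough to enforce closed domain consistency within this bound.
Make final every state of $\mathcal A$ from which a final state can be reached,
so that $\mathcal A$ accepts $P(L)$.
Let $s=\lfloor(\beta+\gamma)/\delta\rfloor+1$.
In a trace of least cost each pair crosses fewer than $s$ others,
since otherwise removing the pair would add $\beta+\gamma$ and save at least $s\delta$.

Construct a weighted automaton whose states are pairs $(q,B)$,
where $q$ is a state of $\mathcal A$ and the buffer $B$ is a word of length at most $s$.
Its initial and final states are those of $\mathcal A$, with an empty buffer.
It has four kinds of move:
\begin{itemize}
\item read a letter and discard it, at cost $\gamma$;
\item read a letter and append it to $B$, if $|B|<s$, at cost 0;
\item follow a transition of $\mathcal A$ without reading, at cost $\beta$;
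\item remove the $p$th letter of $B$ and follow a transition of $\mathcal A$ without reading,
at cost $(p-1)\delta$, plus $\alpha$ if that letter differs from the label of the transition.
\end{itemize}
Consider an accepting path that reads $w$.
The transitions of $\mathcal A$ that it follows spell a word $v\in P(L)$.
Pairing each buffered letter with the transition at which it is removed gives a trace from $w$ to $v$.
Two pairs cross iff the letter read later is removed while the other is still in the buffer.
So the trace and the path have the same cost.

Conversely, take a trace of cost $m(w)$ from $w$ to $v\in P(L)$,
and follow an accepting run of $\mathcal A$ on $v$.
For an unmatched position of $v$ use the third kind of move.
For a position matched to position $i$ of $w$, first read up to $i$ if it has not been read,
buffering the matched letters and discarding the others, and then remove letter $i$ from the buffer.
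At the end, discard any unread letters.
Whenever reading stops at such an $i$, the pair of every other buffered letter crosses the pair of $i$.
Hence the buffer never holds more than $s$ letters.
It follows that $m(w)$ is the least cost of an accepting path that reads $w$.

Unfold this automaton into layers $0,\ldots,n$.
Moves that read a letter of $D(X_i)$ lead from layer $i-1$ to layer $i$,
and moves that do not read stay within a layer.
Each layer has size $O(e)$.
Applying Dijkstra's algorithm layer by layer, forwards and backwards,
gives the least cost of an accepting path through each edge in total time $O(ne\log e)$.
A value of $X_i$ occurs in a solution iff it is read, between layers $i-1$ and $i$,
on an accepting path of cost at most $\max D(Z)$.
A value of $Z$ occurs in a solution iff it is at least the cost of the cheapest accepting path.
\end{proof}

The constant hidden in this bound is exponential in $(\beta+\gamma)/\delta$.
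That cost comes from the closed propagator, not from the lookahead.

\section{Discussion}\label{sect:disc}

We have assumed that $0<\delta<\infty$.
If $\delta=\infty$ then $m$ is contractible \citep[Theorem 21]{Maher}.
If $\delta=0$ then the proof of Proposition~\ref{prop:open} still applies,
and deferring a position costs nothing.
Hence $m^*$ is the edit-based measure obtained from $m$ by setting $\beta$ to 0.
With Corollary~\ref{cor:zero} this completes the classification of weights:
over two or more letters, $m^*$ is edit-based for every non-empty language
iff $\delta=0$ or $\delta\geq\min\{\alpha,\beta,\gamma\}$.

The case $\delta=0$ calls for a correction to \citet[Corollary 23]{Maher},
which asserts that $m$ itself is then contractible.
For $L=(ab)^*$ and $\alpha,\beta,\gamma>0$ we have $m(b)>0=m(ba)$.
For the same reason, the approximation that sets $\delta$ to 0 in Proposition 26 of that paper,
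and the maximum that includes it, need not be contractible.
The other three approximations in that proposition are unaffected.

The factor $\rho_k$ is a worst case over languages and words, and a particular constraint may do better.
When $\rho_k>1$, we have shown only that $m^{[k]}/\rho_k$ lies below $m^*$,
which is what sound filtering requires.
If a contractible function is wanted, its maximum over the prefixes of a word is one,
and achieves the same factor.
Our results also describe the tightest contractible approximation of the ordinary edit distance to $L$,
rather than to $P(L)$.
That approximation is again $m^*$, because $L\subseteq P(L)$
and $d(wuz,vz)\leq d(wu,v)$ for any completion $vz\in L$ of $v$.

Several ideas related to $m^*$ appear in other areas.
The safety closure of a quantitative property of infinite words \citep{HMS}
is also defined from the best value that an extension of a prefix can achieve.
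In error-tolerant recognition, \citet{Oflazer} prunes partial words by a cut-off edit distance.
That work uses unit weights, for which the measure $m$ is already contractible.

We have not treated decomposition-based measures, where the natural approximation can also fail to be tight.
\citet[Example 8]{Maher} considers the decomposition of $\GCC$ due to \citet{BKNQW},
and conjectures that dropping its lower bounds gives the tightest contractible approximation.
For each interval $I$ of values this decomposition has a group of constraints
that defines the number $N_I$ of variables with values in $I$,
and bounds $N_I$ by the sums of the cardinality bounds over $I$.
Further equations link the counts of adjacent intervals.
Let the measure count violated constraints, take the values $\{1,2\}$,
and require each value to occur exactly once.
Without the lower bounds, the true counts for the word $11$ violate only $N_{\{1\}}\leq1$.
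With them, every extension of $11$ violates a constraint in the group for $\{1\}$.
It also violates a constraint in the group for $\{2\}$ or for $\{1,2\}$,
since it cannot both contain a $2$ and have length two.
So the tightest approximation is at least 2 on this word, and the conjecture fails for this measure.

\section{Conclusions}

For edit-based soft constraints with a positive finite transposition weight,
over a common type with at least two values,
we have determined the exact worst-case trade-off between lookahead and accuracy
in approximating the tightest contractible approximation.
Without lookahead, cheap transpositions force a loss of $\min\{\alpha,\beta,\gamma\}/\delta$,
and no right-invariant measure avoids it.
When substitution or deletion has finite weight,
a lookahead that depends only on the weights removes the loss entirely.
In that case a domain consistent closed propagator is all that is needed for open D-consistency,
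whether or not the constraint is contractible.

\end{document}
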